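# A mathematical theory of how feature learning breaks transitive inference

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner that has seen $A>B$, $B>C$ and $C>D$ should infer $A>D$, and it should keep doing so while memorizing an occasional exception. Kernel models can do both. Can networks that learn their own representations? We prove that on long lists, standard feedforward networks do not. Away from the exceptions and the ends of the list, their judgment about two items an odd number $d$ of steps apart has the sign of $\sin(\pi d/2)$. They learn a cycle of length four in place of the order, and conclude that $D>A$. We establish this law for wide two-layer networks trained to equilibrium by noisy gradient descent, at every strength of feature learning and for every convex Lipschitz nonlinearity. We then determine where the kernel theory stops applying. At feature learning strength $\gamma$, transitive generalization survives up to a list length of $(4/\lambda)\log(1/\gamma)+O(1)$, where $\lambda$ is the decay rate of the kernel model's ranking system. Finally, we prove the law for noiseless gradient descent after finitely many steps, and for minimum-norm ReLU networks of any depth. Overall, the part of a network that lets it memorize exceptions works against the transitive rule once the features can change.

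## 1 Introduction

Much of what we know about the world comes from chaining a few comparisons. We judge two teams that have never met through their common opponents, and we keep the resulting table after an upset. Transitive inference (TI) isolates the first ability [1]. Cheng and Lippl [2] introduced TI with exceptions to study both together.

Their theory describes models with a fixed representation. Such a model combines a ranking system, which generalizes, with a conjunctive response, which memorizes. Comparisons across an exception can go wrong, but comparisons within a transitive section of the list are always right. Neural networks, however, change their representations, and [2] leaves open how this affects the balance. Simulations suggest that strong feature learning can hurt [3]. It has remained unclear whether this depends on the activation, the depth or the training method, and how much feature learning is safe.

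We make three contributions:

1. We characterize the equilibrium of a wide two-layer network on TI with any number of exceptions, at any strength of feature learning. It follows a four-cycle and misjudges a constant fraction of the pairs in any long section (Theorem 1).
2. We resolve both extremes. For weak feature learning, we find the critical list length up to an additive constant (Theorem 2). For minimum-norm ReLU networks of any depth, we show that the errors are made with nearly the full training margin (Theorem 3).
3. We show that ordinary gradient descent makes the same errors from its second step on (Theorem 4).

Overall, the one form of generalization that is guaranteed in the kernel theory is lost, on long lists, under arbitrarily weak feature learning.

## 2 Related Work

The closest work is that of Lippl, Kay, Jensen, Ferrera and Abbott [3], who solved TI for kernel models. They also observed in simulations that ReLU networks with small initial weights violate transitivity. They explained this with a hand-built four-unit network whose periodic code has a smaller norm than a ranking network. The phenomenon and the periodic code are due to them. We prove that this code is forced on all near-minimizers at every depth, and that its sign pattern is present at every strength of feature learning. Cheng and Lippl [2] extended the kernel solution to one exception, and Lippl and Stachenfeld [4] developed a kernel theory for general compositional tasks. Singh [5] shows that weight decay produces a rank line when the comparison is assumed to be linear in the embeddings. Theorem 3 shows that a nonlinear comparison changes this conclusion. Tong, Çakar and Pehlevan [6] use max-margin arguments on a variant of TI whose negative examples come from different lists. Appendix A credits the tools we use.

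## 3 Setup

### 3.1 Task Setup

There are $n$ items, represented by orthonormal vectors that we take to be one-hot. The input $(j,k)$ is the concatenation of the vectors of items $j$ and $k$. The training set contains $(j,j+1)$ with label $+1$ and $(j+1,j)$ with label $-1$, for all $j<n$.

It also contains $K\ge0$ **exceptions**. Each is a pair $(p,q)$ with $p\ge q+2$ and label $+1$, together with $(q,p)$ with label $-1$. No item belongs to two exceptions. We call $1$, $n$ and the items of the exceptions **marked**.

The transitive rule asks for a positive output on test pairs $(j,k)$ with $j<k$. For $K=1$, the **transitive sections** are $\{1,\dots,q-1\}$ and $\{p+1,\dots,n\}$. For $K=0$, the whole list is one section.

A hidden unit has weights $w=(u_1,\dots,u_n,v_1,\dots,v_n)$ and responds to $(j,k)$ with $\sigma_{jk}(w):=\sigma(u_j+v_k)$. The **training graph** has these $2n$ weights as its vertices. Each training pair $e=(j,k)$, with label $y_e$, is an edge between $u_j$ and $v_k$. Without exceptions, this graph consists of two disjoint paths, and the labels alternate along each.

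### 3.2 Model Setup

We consider the network

$$\hat f(j,k)=\frac1{\gamma h}\sum_{i=1}^h a_i\,\sigma_{jk}(w_i). \tag{1}$$

Half of the readout signs $a_i$ are $+1$ and half are $-1$, and the weights $w_i$ are trained. The parameter $\gamma>0$ is the **feature learning strength** [7, 8]. The activation $\sigma$ is 1-Lipschitz and not affine. The training loss is $\mathcal L=\sum_e\ell(y_e\hat f(e))$, where $\ell$ is convex, $\ell'$ is 2-Lipschitz and $\ell'(0)<0$. This includes the squared loss $\ell(z)=(1-z)^2$ and the logistic loss.

Gradient flow with weight decay and Gaussian noise has the stationary distribution

$$\Pi_h\propto\exp\Big(-\tfrac12hc\gamma^2\,\mathcal L-\tfrac12\sum_i\|w_i\|^2\Big), \tag{2}$$

where $c>0$ is the inverse regularization strength. To describe its infinite-width limit, assign a coupling $J_e$ to each training pair. Let $\mathcal N$ be the standard Gaussian measure, and for any pair $x$ define

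$$P_J(dw)\propto e^{\sum_eJ_e\sigma_e(w)}\,\mathcal N(dw),\qquad \mu_x(J):=\tfrac12\big(\mathbb E_{P_J}\sigma_x-\mathbb E_{P_{-J}}\sigma_x\big). \tag{3}$$

The **equilibrium predictor** is

$$f(x):=\mu_x(J)/\gamma,\qquad\text{where}\quad J_e=-\tfrac{c\gamma}2\,y_e\,\ell'\big(y_e\mu_e(J)/\gamma\big)\ \text{ for all }e. \tag{4}$$

We consider $\gamma\in(0,\Gamma]$. **If $\sigma$ is convex, $\Gamma$ is arbitrary.** This covers ReLU, leaky ReLU and softplus. Otherwise, $\Gamma$ is a sufficiently small number depending on $\sigma,\ell,c$. Unless stated otherwise, constants $C$ depend only on $\sigma,\ell,c,\Gamma$.

**Proposition 1.** *Equation (4) has a unique solution, and $f(k,j)=-f(j,k)$. If $h\ge C(K+1)n/(\gamma\varepsilon)^2$, a network drawn from $\Pi_h$ satisfies $\max_x|\hat f(x)-f(x)|\le\varepsilon$ with probability at least $1-e^{-n}$.*

As in [2], let $\kappa_s,\kappa_o,\kappa_d$ be the values of the kernel $\mathbb E_{\mathcal N}[\sigma_x\sigma_{x'}]$ on identical, overlapping and distinct pairs. For a standard Gaussian $Z$, put $\bar\sigma(u):=\mathbb E\sigma(u+Z)$. The **conjunctive part** of the activation is

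$$\psi(u,v):=\sigma(u+v)-\bar\sigma(u)-\bar\sigma(v)+\mathbb E\bar\sigma(Z).$$

Let $\Psi$ be the integral operator with kernel $\psi$ on $L^2(\mathcal N)$. It is symmetric and Hilbert–Schmidt, and it is nonzero because $\sigma$ is not affine. The conjunctivity factor of [2] is $\alpha=\operatorname{tr}\Psi^2/(\kappa_s-\kappa_d)$.

## 4 Theoretical Results

### 4.1 Main Theorem

**Theorem 1 (four-cycle law).** *For every $\gamma\in(0,\Gamma]$ there is a function $F_\gamma$ on the positive integers, independent of $n$ and of the exceptions, with the following properties.*

*(a) For every task there is a set $B$ of at most $C(K+1)$ items, containing the marked items, such that*

$$|f(j,k)-F_\gamma(k-j)|\le C\gamma^{-1}e^{-R/C}$$

*whenever $j<k$ and $\{j,\dots,k\}$ is at distance $R\ge1$ from $B$.*

*(b) $F_\gamma(d)=0$ for even $d$, and $F_\gamma(3)\le-\gamma^2/C$. If $\sigma$ is convex, then for every odd $d$,*

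$$\sin(\pi d/2)\,F_\gamma(d)\ge\gamma^{d-1}/C^{d}.$$

*(c) For the squared loss and odd $d$, as $\gamma\to0$,*

$$F_\gamma(d)=\sin(\pi d/2)\,\frac{\operatorname{tr}\Psi^{d+1}}{(c^{-1}+\operatorname{tr}\Psi^2)^d}\,\gamma^{d-1}+O_d(\gamma^d).$$

**Corollary 1.** *We have $f(j,j+3)<0$ for all but $C(K+1)\log(2+1/\gamma)$ values of $j$. If $\sigma$ is convex, every stretch of $N\ge C'$ consecutive items contains at least $N^2/C'$ test pairs on which $f$ contradicts the transitive rule. Here $C'$ may also depend on $\gamma$ and $K$.*

**Proof sketch.** Between marked items, the weights of a hidden unit form two Markov chains. The dependence between the two queried weights contributes a term whose sign is the product of the labels on the path between them. On an infinite list, all other contributions cancel by symmetry. Convexity of the loss then confines the influence of the ends and the exceptions to a few places. The full proof is in Appendix B.

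### 4.2 The Lazy Extreme: Transitivity Survives Only on Logarithmically Short Lists

Consider the setting of [2], with the squared loss and $K\le1$. Let $f_{\rm ker}$ be their kernel ridge predictor with parameter $c$. The steps of its ranking system decay away from the marked items at the rate

$$\lambda:=\operatorname{arccosh}\frac{c^{-1}+\kappa_s-\kappa_d}{2(\kappa_o-\kappa_d)}.$$

**Theorem 2 (critical length).** *Let $N$ be the length of the longest transitive section.*

*(a) If $\gamma\le1/C$, then $|f(x)-f_{\rm ker}(x)|\le C\gamma^2$ for all pairs $x$, uniformly in the task.*

*(b) If $N\le\frac4\lambda\log\frac1\gamma-C$, then $f$ is correct on every within-section test pair.*

*(c) If $N\ge\frac4\lambda\log\frac1\gamma+C$, then $f(j,j+3)<0$ for some within-section pair.*

By (a), our model is a deformation of the model in [2], and it inherits every prediction whose margin exceeds $C\gamma^2$. However, the kernel margin in the middle of a section is only of order $e^{-\lambda N/2}$. Preserving it requires $\gamma$ to be exponentially small in $N$.

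### 4.3 The Rich Extreme: Networks of Any Depth Make Confident Errors

We now remove the noise and train all parameters. Let $f$ be a fully connected ReLU network with weight matrices $W_1,\dots,W_L$, where $L\ge2$, and unpenalized biases. The first hidden layer has at least 12 units, and the other widths are arbitrary. The network **fits** the task if $y_ef(e)\ge1$ on every training pair, including the exceptions.

Let $P:=\prod_l\|W_l\|_F$, and let $P_*$ be its infimum over networks that fit. Over rescalings of the layers that preserve $f$, the minimum of $\sum_l\|W_l\|_F^2$ is $LP^{2/L}$. Minimum-norm networks therefore have $P=P_*$.

**Theorem 3.** *Suppose that the network fits the task and $P^2\le(1+\varepsilon)P_*^2$. For every odd $d\ge3$ and $\delta\in(0,1)$,*

$$\sin(\pi d/2)\,f(j,j+d)\ge1-\delta$$

*for all but $Cd\,(K+1+\varepsilon n)/\delta^2$ values of $j$. The constant $C$ is absolute.*

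Thus, with $o(n)$ exceptions, networks of asymptotically minimal norm reverse almost all comparisons at distance three, with nearly the full training margin. For fixed $K$ and large $n$, exact minimizers make such errors on a constant fraction of all test pairs. Depth and width do not enter the bound.

### 4.4 A Mechanistic Explanation for the Four-Cycle

Consider the query $(A,D)$. In the training graph, $u_A$ and $v_D$ are joined by the pairs $(A,B)$, $(C,B)$ and $(C,D)$, with labels $+,-,+$. Since $A$ and $C$ have opposite outcomes against $B$, training gives them opposed representations. Since $C$ beats $D$, the network concludes that $A$ loses to $D$. A ranking system adds rank differences along this path, whereas feature learning multiplies the labels.

Theorem 1(c) ties this error to memorization. At $d=1$, its leading term is $\operatorname{tr}\Psi^2/(c^{-1}+\operatorname{tr}\Psi^2)$. This is exactly the coefficient of the conjunctive response that memorizes exceptions in [2]. At $d=3$, the leading term is proportional to $-\operatorname{tr}\Psi^4$. The two traces vanish together, and only for affine $\sigma$. Every Lipschitz activation that can store an exception therefore also produces the error.

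## 5 Behavior During Gradient Descent

The law requires neither noise nor convergence. Train network (1) with the logistic loss, starting from i.i.d. centered Gaussian weights of any positive variance:

$$w_i\leftarrow\beta w_i-\eta\gamma h\,\nabla_{w_i}\mathcal L+\xi_i.$$

Here $\beta\in(0,1]$, and the $\xi_i$ have i.i.d. centered Gaussian entries, drawn afresh at each step. Ordinary gradient descent is the case $\beta=1$, $\xi_i=0$. We assume that $\sigma$ is $C^2$ with $\sigma''>0$ and $0<\eta\sup\sigma''<\beta$. Softplus with $\beta=1$ and $0<\eta<4$ is an example.

**Theorem 4.** *Fix any $\gamma>0$ and any number of steps $S\ge1$. There is a function $G_S$, independent of the task, such that the infinite-width output after $S$ steps equals $G_S(k-j)$ whenever $j<k$ are both at distance at least $S$ from the marked items. It satisfies*

$$G_S(d)=0\ \text{ for even }d,\qquad \sin(\pi d/2)\,G_S(d)>0\ \text{ for odd }d<2S.$$

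*At width $h$, with probability at least $1-1/n$, all outputs are within $C\sqrt{(\log n)/h}$ of their infinite-width values. Here $C$ depends only on $\sigma$, $\gamma$, $S$ and the training parameters.*

For any fixed $S\ge2$, a width of order $\log n$ thus suffices for all these pairs at distance three to be wrong.

## 6 Discussion

We found the same four-cycle during gradient descent, at equilibrium, and at the minimum of the weight norm. The results also yield a behavioral test. In the interior of a long list, a learner that uses a ranking system should improve steadily with symbolic distance. A learner of the kind studied here should be below chance at distances $3,7,11,\dots$ and above chance at distances $5,9,13,\dots$.

The theory has limits. Theorems 1, 2 and 4 use fixed readout signs and no biases. Theorem 3 trains all parameters, but describes near-minimizers rather than a training trajectory. All results use concatenated inputs and, apart from the exceptions, adjacent training pairs. We have not optimized the constants. It remains open whether the law extends to attention or to embeddings shared between the two positions. Overall, our results suggest that a feature-learning network needs a further inductive bias, such as the separate processing streams proposed in [2], to keep both a rule and its exceptions.

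## Appendix A: Extended Related Work

**Mean-field networks.** The description of a wide network by a self-consistent single-unit Gibbs measure, as in (3) and (4), is standard [9, 10]. Our contribution is its analysis on this task. The finite-width argument in Appendix B.6 uses the Bregman divergence comparison of Nitanda [11]. Petrini et al. [12] describe a different way in which feature learning can underperform a kernel, through sparse fits to smooth targets.

**Tools.** The product rule is a correlation inequality in the tradition of Harris [13] and of Fortuin, Kasteleyn and Ginibre [14]. The sign change in Appendix E is the gauge transformation of Mattis [15]. The exponential weights in Appendix B.5 follow Combes and Thomas [16]. Appendix C uses Dobrushin's inductive form of the cluster expansion [17], and Appendix D uses a signed version of the path norm [18].

## Appendix B: Proof of the Main Theorem

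Constants $C$, $\kappa>0$ and $\rho\in(0,1)$ may change from line to line.

### B.1 Prerequisites

A **$T$-chain** on an integer interval $[a,b]$ is a random vector $X$ whose density with respect to $\mathcal N$ is proportional to

$$\exp\Big(g(x_a)+\sum_{i=a+1}^bJ_i\,\sigma(x_{i-1}+x_i)+\tilde g(x_b)\Big).$$

Here $|J_i|\le T$, and the boundary fields $g,\tilde g$ are $T$-Lipschitz.

**Lemma 1.** *The following hold with constants depending only on $\sigma$ and $T$.*

*(i) A $T$-chain is Markov, and its restriction to a subinterval is a $T$-chain. Given $X_{i-1}=x$, the law of $X_i$ is proportional to $e^{J_i\sigma(x+y)+g_i(y)}\mathcal N(dy)$, where $g_i$ is $T$-Lipschitz. All transition laws and one-site marginals have uniformly bounded moments, and densities uniformly bounded below on each compact set.*

*(ii) Changing the boundary fields changes the law of $(X_i)_{a+R\le i\le b-R}$ by at most $2\rho^{2R}$ in total variation.*

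*(iii) $|\operatorname{Cov}(\sigma(X_{i-1}+X_i),\sigma(X_{i'-1}+X_{i'}))|\le C\rho^{|i-i'|}$.*

*Proof.* Integrating out the sites to the right of $i$ gives the field

$$g_i(y)=\log\int e^{J_{i+1}\sigma(y+z)+g_{i+1}(z)}\mathcal N(dz),\qquad g_b=\tilde g.$$

It is $T$-Lipschitz, and the same holds from the left. Every transition law and one-site marginal is therefore a Gaussian tilted by a $2T$-Lipschitz function. This proves (i).

In particular, any two transition laws overlap by at least a fixed amount $1-\rho^2$. Two copies of the chain with different starting points can thus be coupled so that they agree from step $R$ on, except with probability $\rho^{2R}$. Changing $g$ changes only the initial law of the forward chain. Changing $\tilde g$ changes only that of the backward chain. This proves (ii).

The same coupling shows that the joint law of two edges at distance $r\ge1$ is within $\rho^{2(r-1)}$ of the product of their laws. By Cauchy–Schwarz, a total variation distance $\epsilon$ changes the mean of a function with bounded second moments by $O(\sqrt\epsilon)$. This proves (iii). ∎

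### B.2 The dual solution

The map $J\mapsto(\mu_e(J))_e$ is the gradient of the convex function $\Lambda(J)=\frac12(\log Z(J)+\log Z(-J))$, where $Z(J)$ normalizes $P_J$. Hence

$$\langle J-J',\mu(J)-\mu(J')\rangle\ge0. \tag{S1}$$

Equation (4) is the optimality condition for minimizing

$$\Lambda(J)+\frac{c\gamma^2}2\sum_e\ell^*\Big(-\frac{2y_eJ_e}{c\gamma}\Big).$$

The convex conjugate $\ell^*$ is strongly convex because $\ell'$ is Lipschitz. So there is exactly one solution. Exchanging $u$ and $v$ shows that $J'_{(j,k)}:=-J_{(k,j)}$ is also a solution. Thus $J'=J$, and $f$ is antisymmetric.

### B.3 The product rule

**Lemma 2.** *Let $X$ be a $T$-chain on an interval containing $[0,d]$, with $d\ge1$, and let $X'$ be an independent copy. Put*

$$Q:=\mathbb E\sigma(X_0+X_d)-\mathbb E\sigma(X_0+X_d').$$

*(i) If $\sigma$ is convex, then $Q=\omega\,J_1\cdots J_d$ with $\omega\ge\kappa^d$, where $\kappa=\kappa(\sigma,T)>0$.*

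*(ii) For any $\sigma$ and $T\le1$, we have $Q=J_1\cdots J_d\operatorname{tr}\Psi^{d+1}+O_d(T^{d+1})$.*

*Proof.* If one of $J_1,\dots,J_d$ vanishes, then $Q=0$. Assume that none does. Define

$$\mathsf P_i\varphi(x):=\mathbb E[\varphi(X_i)\mid X_{i-1}=x],\qquad \mathsf P:=\mathsf P_1\cdots\mathsf P_d,\qquad \varphi_{x,x'}(y):=\sigma(x+y)-\sigma(x'+y).$$

The function $\varphi_{x,x'}$ is bounded by $|x-x'|$. Expanding the four terms shows that

$$Q=\tfrac12\,\mathbb E\,H(X_0,X_0'),\qquad H(x,x'):=\mathsf P\varphi_{x,x'}(x)-\mathsf P\varphi_{x,x'}(x'), \tag{S2}$$

and that $H$ is symmetric.

(i) Let $\sigma'$ be the right derivative. Choose $b_0>0$ with $\sigma'(b_0)>\sigma'(-b_0)$, and put $A=b_0+2$. Let $\varphi$ be bounded and nondecreasing. Differentiating under the integral gives

$$\frac{(\mathsf P_i\varphi)'(x)}{J_i}=\operatorname{Cov}\big(\varphi(Y),\sigma'(x+Y)\big)=\tfrac12\mathbb E\Big[\big(\varphi(Y)-\varphi(Y')\big)\big(\sigma'(x+Y)-\sigma'(x+Y')\big)\Big],$$

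where $Y,Y'$ are independent draws from the transition law at $x$. The integrand is nonnegative. Hence $\mathsf P_i\varphi/J_i$ is again bounded and nondecreasing.

The event $\{Y\ge A+b_0,\ Y'\le-A-b_0\}$ has probability bounded below, by Lemma 1(i). Restricting to it gives

$$(\mathsf P_i\varphi)'(x)/J_i\ge\kappa\,\big(\varphi(A)-\varphi(-A)\big)\qquad\text{for }|x|\le A. \tag{S3}$$

For $x>x'$, convexity makes $\varphi_{x,x'}$ nondecreasing. Therefore $H/(J_1\cdots J_d)\ge0$ everywhere. If $x\in[1,2]$ and $x'\in[-2,-1]$, then also

$$\varphi_{x,x'}(A)-\varphi_{x,x'}(-A)=\int_{x'}^x\big(\sigma'(z+A)-\sigma'(z-A)\big)\,dz\ge2\big(\sigma'(b_0)-\sigma'(-b_0)\big).$$

Applying (S3) $d$ times gives $H/(J_1\cdots J_d)\ge\kappa^d$ on this rectangle. The rectangle has probability bounded below, so (S2) proves (i).

(ii) The transition law at $x$ is a Gaussian tilted by $J_i(\sigma(x+y)-\sigma(x))+g_i(y)-g_i(0)$. This function is at most $2T|y|$ in absolute value. Expanding to first order gives, uniformly in $x$,

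$$\mathsf P_i\varphi(x)=\text{const}+J_i\Psi\varphi(x)+O(T^2\operatorname{osc}\varphi),$$

where $\operatorname{osc}=\sup-\inf$. The operator $\Psi$ annihilates constants. It satisfies $\operatorname{osc}\Psi\varphi\le C\operatorname{osc}\varphi$, because $|\psi(x,y)|\le C(1+|y|)$. By induction,

$$\operatorname{osc}\big(\mathsf P\varphi-J_1\cdots J_d\Psi^d\varphi\big)\le C_dT^{d+1}\operatorname{osc}\varphi.$$

Up to a constant, $\varphi_{x,x'}=\psi(x,\cdot)-\psi(x',\cdot)$. Writing $\psi_{d+1}$ for the kernel of $\Psi^{d+1}$, we obtain

$$H(x,x')=J_1\cdots J_d\big[\psi_{d+1}(x,x)+\psi_{d+1}(x',x')-2\psi_{d+1}(x,x')\big]+O_d(T^{d+1}|x-x'|).$$

The bracket is $O_d(|x-x'|)$. Its mean under independent standard Gaussians is $2\operatorname{tr}\Psi^{d+1}$. The law of $X_0$ has density $1+O(Te^{3|x|})$ with respect to $\mathcal N$, so using this law changes the mean by $O_d(T)$. Now apply (S2). ∎

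### B.4 The infinite list: proof of (b) and (c)

Put $T:=1+c\Gamma|\ell'(0)|/2$. For $0\le t\le T$, consider chains whose couplings alternate between $t$ and $-t$. By Lemma 1(i) and (ii), their laws converge locally as the interval grows to $\mathbb Z$, whatever the boundary fields. Write $\mathbb E^\pm$ for the limit in which $J_1=\pm t$.

The two limits are shifts of each other. Each is invariant under reflection in the midpoint of any edge. Consequently, **all sites have the same marginal law, under both limits**. Define

$$M_t(d):=\tfrac12(\mathbb E^+-\mathbb E^-)\,\sigma(X_0+X_d)\ \text{ for odd }d,\qquad M_t(d):=0\ \text{ for even }d,$$

and set $M_t(-d):=-M_t(d)$.

Since the marginals agree, for odd $d>0$ we have $M_t(d)=\frac12(Q^+-Q^-)$, where $Q^\pm$ is the quantity in Lemma 2 under $\mathbb E^\pm$. The product of the couplings is $\pm\sin(\pi d/2)t^d$. Applying Lemma 2 to finite chains without boundary fields and passing to the limit gives

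$$\sin(\pi d/2)M_t(d)\ge(\kappa t)^d\quad\text{for convex }\sigma, \tag{S4}$$

$$M_t(d)=\sin(\pi d/2)\,t^d\operatorname{tr}\Psi^{d+1}+O_d(t^{d+1})\quad\text{for any }\sigma\text{ and }t\le1. \tag{S5}$$

**Windows.** Let $W$ be an interval of unmarked items, and suppose that $|J_e|\le T$ on all edges that touch it. Conditionally on the weights outside $W$, the weights in $W$ form two independent $T$-chains under $P_{\pm J}$. The weights $u_j$ and $v_k$ lie on the same chain exactly when $k-j$ is odd.

Let $\mu^W$ denote (3) computed with only the edges inside $W$. If $j$ and $k$ lie in $W$ at distance at least $R$ from its complement, Lemma 1 and Cauchy–Schwarz give

$$|\mu_{jk}(J)-\mu^W_{jk}(J)|\le C\rho^R,\qquad|\mu^W_{jk}(ty)-M_t(k-j)|\le C\rho^R. \tag{S6}$$

Here $ty$ is the vector of couplings $ty_e$. For even $k-j$, the second bound uses the independence of the two chains and the equality of the limiting marginals.

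**Choice of $t$.** By Lemma 1(iii), $t\mapsto M_t(1)$ is $C$-Lipschitz, and $M_0(1)=0$. By (S1), $\langle ty,\mu^W(ty)\rangle\ge0$. Dividing by $|W|$ and letting $W$ grow shows that $M_t(1)\ge0$. The intermediate value theorem now gives $t\in(0,c\gamma|\ell'(0)|/2]$ with

$$t=-\tfrac{c\gamma}2\,\ell'\big(M_t(1)/\gamma\big). \tag{S7}$$

The right side is at least $c\gamma|\ell'(0)|/2-Ct$. Hence $\gamma/C\le t\le C\gamma$. Fix this $t$ and define

$$F_\gamma(d):=M_t(d)/\gamma.$$

For convex $\sigma$, part (b) follows from (S4). For other $\sigma$ and small $\Gamma$, it follows from (S5), because $\operatorname{tr}\Psi^4>0$.

For the squared loss, (S7) reads $t=c\gamma-cM_t(1)$. By (S5) at $d=1$, we get $t=\gamma/(c^{-1}+\operatorname{tr}\Psi^2)+O(\gamma^2)$. Substituting into (S5) proves (c).

### B.5 Finite lists with exceptions: proof of (a)

Let $J$ solve (4), and put $\Delta:=J-ty$. The function $z\mapsto-\frac{c\gamma}2y_e\ell'(y_ez/\gamma)$ is nonincreasing and $c$-Lipschitz. It sends $\mu_e(J)$ to $J_e$, and by (S7) it sends $y_eM_t(1)$ to $ty_e$. Therefore, on every training edge,

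$$\Delta_e\big(\mu_e(J)-y_eM_t(1)\big)\le-\Delta_e^2/c. \tag{S8}$$

**Step 1: few couplings deviate.** Summing (S8) and using (S1) gives

$$\|\Delta\|_2^2/c\le-\langle\Delta,\ \mu(ty)-M_t(1)y\rangle.$$

By (S6), an edge at distance $r\ge1$ from the marked items satisfies $|\mu_e(ty)-M_t(1)y_e|\le C\rho^r$. This also holds for $r=0$, because every marginal of $P_{\pm ty}$ is a Gaussian tilted by a $3T$-Lipschitz function. There are at most $C(K+1)$ edges at each distance. By Cauchy–Schwarz,

$$\|\Delta\|_2^2\le C(K+1). \tag{S9}$$

Let $B$ consist of the marked items and the items of all edges with $|\Delta_e|>1$. Then $|B|\le C(K+1)$. Every edge that touches an item outside $B$ has $|J_e|\le T$.

**Step 2: deviations decay exponentially.** Let $W$ be a maximal interval disjoint from $B$. For an edge $e$ inside $W$, let $D(e)$ be its distance from $B$. We have $\mu^W(J)-\mu^W(ty)=V\Delta$, where $V$ is the average of the Jacobian of $\mu^W$ along the segment from $ty$ to $J$.

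This matrix is an average of covariance matrices of pairs of independent $T$-chains. It is therefore positive semidefinite, with $|V_{ee'}|\le C\rho^{|e-e'|}$. Here $|e-e'|$ is the difference of the positions of the edges in the list. By (S6),

$$\mu_e(J)-y_eM_t(1)=(V\Delta)_e+\epsilon_e,\qquad|\epsilon_e|\le C\rho^{D(e)}.$$

For $\theta>0$, put $z_e:=e^{\theta D(e)}\Delta_e$ and $V^\theta_{ee'}:=e^{\theta(D(e)-D(e'))}V_{ee'}$. Multiply (S8) by $e^{2\theta D(e)}$ and sum over the edges inside $W$. Since $V$ is positive semidefinite,

$$\|z\|_2^2/c\le\|V^\theta-V\|_{\rm op}\|z\|_2^2+\|z\|_2\,\|e^{\theta D}\epsilon\|_2.$$

Bounding row and column sums gives $\|V^\theta-V\|_{\rm op}\le C\sum_{r\ge0}\rho^r(e^{\theta r}-1)$. Choose $\theta$ so small that $e^\theta\rho<1$ and this bound is at most $1/(2c)$. At most four edges in $W$ share a value of $D$, so $\|e^{\theta D}\epsilon\|_2\le C$. Hence $\|z\|_2\le C$, and

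$$|\Delta_e|\le Ce^{-\theta D(e)}.$$

**Step 3: predictions.** Let $\{j,\dots,k\}$ be at distance $R\ge1$ from $B$, and let $W'$ consist of the items within distance $R/2$ of it. The partial derivatives of $\mu_{jk}^{W'}$ are averages of covariances, which are bounded by Lemma 1(i). By Step 2,

$$|\mu_{jk}^{W'}(J)-\mu_{jk}^{W'}(ty)|\le C\sum_{e\subset W'}|\Delta_e|\le Ce^{-\theta R/2}.$$

Together with (S6) for $W'$, this gives $|\mu_{jk}(J)-M_t(k-j)|\le Ce^{-R/C}$. Dividing by $\gamma$ completes the proof of Theorem 1. ∎

**Proof of Corollary 1.** At distance three, the error in (a) is smaller than $|F_\gamma(3)|$ once $R\ge C\log(2+1/\gamma)$. This proves the first claim.

For the second, a sufficiently long stretch of $N$ items contains an interval of length $N'\ge N/(C(K+1))$ that avoids $B$. Pairs in its middle third have $R\ge N'/4$. For a small $\epsilon>0$ depending on $\gamma$, and for large $N'$, the lower bound in (b) exceeds the error in (a) for all $d\le\epsilon N'$. All such pairs with $d\equiv3\pmod4$ are wrong, and there are at least $N^2/C'$ of them. ∎

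### B.6 Finite width

It remains to prove the last claim of Proposition 1. Let $\tilde\Pi$ be the law under which the $w_i$ are independent with laws $P_{a_iJ}$. Under this law, $\hat f$ has mean $f$. By (4),

$$\frac{d\Pi_h}{d\tilde\Pi}\propto e^{-hc\gamma^2\mathcal B/2},\qquad\mathcal B:=\sum_e\Big[\ell(y_e\hat f(e))-\ell(y_ef(e))-y_e\ell'(y_ef(e))\big(\hat f(e)-f(e)\big)\Big].$$

The assumptions on $\ell$ give $0\le\mathcal B\le\sum_e(\hat f(e)-f(e))^2$.

The marginal of $P_{\pm J}$ at a vertex is a Gaussian tilted by a $\tau$-Lipschitz function, where $\tau$ is the sum of $|J_e|$ over the incident edges. Its Lebesgue density is at most $C(1+\tau)e^{-x^2/2+\tau|x|}$. Its sub-Gaussian norm is therefore at most $C(1+\tau)$.

By (S9), $\|J\|_2^2\le Cn$ and $\|J\|_\infty^2\le C(K+1)$. The first bound gives $h\gamma^2\,\mathbb E_{\tilde\Pi}\mathcal B\le Cn$. Jensen's inequality for the normalizing constant then yields $d\Pi_h/d\tilde\Pi\le e^{Cn}$. The second bound, sub-Gaussian concentration and a union bound give

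$$\Pi_h\big(\max_x|\hat f(x)-f(x)|>\varepsilon\big)\le2n^2\exp\Big(Cn-\frac{h\gamma^2\varepsilon^2}{C(K+1)}\Big).$$

This proves the claim. ∎

## Appendix C: Proof of Theorem 2

### C.1 An expansion that is uniform in the list length

**Lemma 3.** *For the squared loss and $\gamma\le1/C$,*

$$f(x)=f_{\rm ker}(x)+\gamma^2f_2(x)+O(\gamma^4),\qquad|f_2(x)|\le C,$$

*uniformly in the pair $x$ and the task, where $f_2$ does not depend on $\gamma$.*

*Proof.* Add $x$ as an edge to the training graph if it is not already one. The graph is bipartite with degrees at most four, so its edges split into four matchings. Allow complex couplings and put $\chi_e:=e^{J_e\sigma_e}-1$. Choose $r_0$ so that $\|\chi_e\|_{L^4(\mathcal N)}\le1/96$ whenever $|J_e|<r_0$. Hölder's inequality and independence within each matching give

$$\Big|\mathbb E_{\mathcal N}\prod_{e\in A}\chi_e\Big|\le96^{-|A|}\quad\text{for every edge set }A.$$

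For a vertex set $U$, let $Z_U:=\mathbb E_{\mathcal N}\prod_{e\subset U}(1+\chi_e)$. We show by induction on $|U|$ that $Z_U\ne0$ and $|Z_U/Z_{U\setminus v}-1|\le\frac12$ for all $v\in U$. Expanding the product and separating the component of $v$ gives

$$Z_U=Z_{U\setminus v}+\sum_A\Big(\mathbb E_{\mathcal N}\prod_{e\in A}\chi_e\Big)Z_{U\setminus V(A)}.$$

The sum runs over nonempty connected edge sets in $U$ whose vertex set $V(A)$ contains $v$. There are at most $16^m$ such sets of size $m$, because each is traced by a walk of length $2m$ from $v$. By induction, $|Z_{U\setminus V(A)}/Z_{U\setminus v}|\le2^m$. Since $\sum_{m\ge1}(32/96)^m=\frac12$, the induction closes.

Now let $U$ contain all vertices, and let $v$ be an endpoint of $x$. Then $\log(Z_U/Z_{U\setminus v})$ is holomorphic and bounded by $\log2$. Its derivative in $J_x$ is $\mathbb E_{P_J}\sigma_x$. By Cauchy's estimate, $\mu_x$ extends to an odd holomorphic function that is bounded by $C$ on $\|J\|_\infty<r_0/2$. Consequently,

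$$\mu_x(J)=(\Sigma J)_x+\mathcal R_x(J),\qquad \Sigma_{xe}:=\operatorname{Cov}_{\mathcal N}(\sigma_x,\sigma_e).$$

On the $\ell^\infty$ ball of radius $r\le r_0/8$, the remainder $\mathcal R_x$ is bounded by $Cr^3$ and is $Cr^2$-Lipschitz.

On training pairs, $c^{-1}I+\Sigma=\nu I+\nu'E^\top E$. Here $E$ is the unsigned vertex–edge incidence matrix, $\nu=c^{-1}+\operatorname{tr}\Psi^2$ and $\nu'=\kappa_o-\kappa_d$. The inverse is

$$\nu^{-1}\big(I-\nu'E^\top(\nu I+\nu'EE^\top)^{-1}E\big).$$

The matrix $\nu I+\nu'EE^\top$ is diagonally dominant by $\nu$. So the inverse has $\ell^\infty$ operator norm at most $C$.

With $J=\gamma b$, equation (4) becomes

$$b=(c^{-1}I+\Sigma)^{-1}\big(y-\mathcal R(\gamma b)/\gamma\big).$$

For complex $|\gamma|\le1/C$, the right side is a contraction of a fixed $\ell^\infty$ ball. Its iterates from zero are even and holomorphic in $\gamma$, and so is the fixed point. For real $\gamma>0$, the fixed point gives the unique solution of (4). Hence $f(x)=\mu_x(\gamma b)/\gamma$ is even, holomorphic and uniformly bounded in $\gamma$, which yields the expansion.

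At $\gamma=0$, we obtain ridge regression with the kernel $\Sigma$. This differs from the kernel of [2] by the constant $\kappa_d$. The constant has no effect, because $\sum_eb_e=0$ by antisymmetry. ∎

Lemma 3 proves part (a).

### C.2 The kernel margins

Theorem 1 of [2], with $\tilde c=c(\kappa_s-\kappa_d)$ as in its proof, states that $f_{\rm ker}(j,k)=r_j-r_k$ on test pairs. Here $r=r^{\rm TI}+r^{\rm pert}$, with $r^{\rm pert}=0$ if $K=0$, and

$$r^{\rm TI}_j-r^{\rm TI}_{j+1}=\frac{\cosh((n/2-j)\lambda)}{\cosh(n\lambda/2)},\qquad r_j^{\rm pert}=\frac{(1-r_p^{\rm TI}+r_q^{\rm TI})(\tilde D_{jp}-\tilde D_{jq})}{\sinh\lambda\,\sinh n\lambda+\tilde D_{pp}+\tilde D_{qq}-2\tilde D_{pq}},$$

$$\tilde D_{ij}=\cosh\big((\min(i,j)-\tfrac12)\lambda\big)\cosh\big((n-\max(i,j)+\tfrac12)\lambda\big).$$

The factor $1-r_p^{\rm TI}+r_q^{\rm TI}$ lies in $[1,C]$. The denominator is of order $e^{n\lambda}$, since $0\le\tilde D_{pq}\le\tilde D_{pp},\tilde D_{qq}\le e^{n\lambda}$. For $j\le q$,

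$$\tilde D_{jp}-\tilde D_{jq}=-\cosh((j-\tfrac12)\lambda)\big[\cosh((n-q+\tfrac12)\lambda)-\cosh((n-p+\tfrac12)\lambda)\big],$$

and the bracket is positive and of order $e^{(n-q)\lambda}$. Therefore, up to constant factors,

$$r_j-r_{j+1}\asymp e^{-\lambda j}+e^{-\lambda(q-j)}\qquad(1\le j<q). \tag{S10}$$

For $K=0$, this holds with $q=n$. The second section follows by reversing the list.

### C.3 The threshold

By (S10), every within-section test margin of $f_{\rm ker}$ is at least $e^{-\lambda N/2}/C$. Together with (a), this proves (b).

For (c), fix $\kappa>0$ with $F_\gamma(3)\le-\kappa\gamma^2$ for all $\gamma\le\Gamma$. Fix $\gamma_1\le\Gamma$ so small that Lemma 3 applies, with remainder at most $\kappa\gamma^2/8$, for all $\gamma\le\gamma_1$. By enlarging the constant in (c), we may assume that $N$ is large.

First let $\gamma\in[\gamma_1,\Gamma]$. For a sufficiently large constant $R$, the error in Theorem 1(a) is at most $\kappa\gamma_1^2/2$. Since $|B|\le C$, some $j$ within distance $C$ of the middle of the longest section has $\{j,\dots,j+3\}$ at distance at least $R$ from $B$. Then $f(j,j+3)\le-\kappa\gamma^2/2$.

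Now let $x=(j,j+3)$ be the pair obtained for $\gamma=\gamma_1$. By (S10), $0<f_{\rm ker}(x)\le Ce^{-\lambda N/2}$. Lemma 3 at $\gamma_1$ therefore forces $f_2(x)\le-3\kappa/8$. For every $\gamma\le\gamma_1$, it follows that

$$f(x)\le Ce^{-\lambda N/2}-\kappa\gamma^2/4.$$

This is negative under the hypothesis of (c). ∎

## Appendix D: Proof of Theorem 3

### D.1 A network with $P^2\le8n+CK$

Say that two positive edges *conflict* if a negative edge joins an endpoint of one to an endpoint of the other. Each positive edge conflicts with at most eight others. Call a positive edge *special* if it contains an item of an exception. Non-special edges $(j,j+1)$ and $(j',j'+1)$ conflict only if $|j-j'|=2$.

Split twelve units into two groups of six. A non-special edge $(j,j+1)$ belongs to the first group if $j\equiv0,1\pmod4$, and to the second otherwise. Assign positive edges to units as follows.

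- A non-special edge that conflicts with no special edge goes to all six units of its group, with amplitude 1.
- Any other non-special edge goes to the first unit of its group, with amplitude 6.
- Each special edge goes to one of the ten units that are not first in their group, with amplitude 6. Choose greedily, so that conflicting special edges use different units.

No unit receives two conflicting edges. In each unit, give an endpoint of an assigned edge the largest amplitude among its assigned edges. Give any other vertex the weight $-6$ if a negative edge joins it to a vertex of weight 6, and $-1$ otherwise.

All units are then silent on negative edges, and their responses sum to at least 12 on positive edges. So $f=\frac16\sum_{i=1}^{12}\sigma_{jk}(w_i)-1$ fits the task. The first layer has squared norm at most $24n+CK$, and the second has squared norm $1/3$. Additional layers pass on the nonnegative sum with a single weight equal to one. Hence

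$$P_*^2\le8n+CK. \tag{S11}$$

### D.2 A stable lower bound

**Lemma 4.** *For $x\in\mathbb R^m$ and $b\ge0$, put*

$$\mathcal E_b(x):=\sum_ix_i^2-4b\sum_{i<m}(x_i-x_{i+1})_++4b^2m.$$

*Then $\mathcal E_b(x)\ge0$, and $\sum_i(x_i-x_{i+2r})^2\le16(2r+1)\,\mathcal E_b(x)$ for every $r\ge1$.*

*Proof.* Let $s_i:=\mathbf 1\{x_i>x_{i+1}\}$, with $s_0=s_m=0$, and let $\tau_i:=s_i-s_{i-1}\in\{0,\pm1\}$. Summation by parts gives

$$\mathcal E_b(x)=\sum_i\epsilon_i,\qquad \epsilon_i:=(x_i-2b\tau_i)^2+4b^2(1-\tau_i^2)\ge0.$$

Also, $|x_i-x_{i+2r}|\le\sqrt{\epsilon_i}+\sqrt{\epsilon_{i+2r}}+2b|\tau_i-\tau_{i+2r}|$. If $\tau_i,\dots,\tau_{i+2r}$ are all nonzero, they alternate, and the last term vanishes. Otherwise some $\tau_{i'}$ in this range is zero, and the last term is at most $4b\le2\sqrt{\epsilon_{i'}}$. In both cases,

$$(x_i-x_{i+2r})^2\le16\sum_{i'=i}^{i+2r}\epsilon_{i'}.$$

Summing over $i$ proves the lemma. ∎

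Rescale the network so that $\|W_l\|_F=1$ for $l\ge2$ and $\|W_1\|_F=P$. The output is then a 1-Lipschitz function of the first-layer preactivations. Write $\mathbf u_j=(u_{ij})_i$ and $\mathbf v_k=(v_{ik})_i$ for the columns of $W_1$.

Consider the products of the weights along the paths from first-layer unit $i$ to the output. Let $b_i^+$ be the sum of the positive products, and let $b_i^-$ be the absolute value of the sum of the negative ones. The vector $b=b^++b^-$ equals $|W_L|\cdots|W_2|$, with entrywise absolute values. So $\|b\|_2\le1$.

Between any two inputs, the change in the output of a ReLU is the change in its preactivation times a number in $[0,1]$. Therefore

$$2\le f(j,j+1)-f(j+2,j+1)\le\sum_i\big[b_i^+(u_{ij}-u_{i,j+2})_++b_i^-(u_{i,j+2}-u_{ij})_+\big]. \tag{S12}$$

Comparing $f(j+1,j+2)$ with $f(j+1,j)$ gives the same bound with $-v$ in place of $u$. These are $2(n-2)$ inequalities in total.

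For each unit $i$, split $(u_{ij})_j$ and $(-v_{ij})_j$ by the parity of $j$. This gives four sequences of total length $2n$. To each such sequence $x$, assign the quantity

$$\frac{b_i^+}{b_i}\,\mathcal E_{b_i}(x)+\frac{b_i^-}{b_i}\,\mathcal E_{b_i}(-x),$$

or $\mathcal E_0(x)$ if $b_i=0$. By (S12), the sum over all sequences and units is at most $P^2-16(n-2)+8n$. Lemma 4 and (S11) now give

$$\sum_k\|\mathbf v_k-\mathbf v_{k+4r}\|^2\le16(2r+1)(P^2-8n+32)\le Cr\,(K+1+\varepsilon n). \tag{S13}$$

Write $d=4r\pm1$, so that $\sin(\pi d/2)=\pm1$. For $2\le j\le n-d$, the training constraint $\pm f(j,j\pm1)\ge1$ implies

$$\pm f(j,j+d)\ge1-\|\mathbf v_{j\pm1}-\mathbf v_{j\pm1+4r}\|.$$

By (S13), the norm exceeds $\delta$ for at most $Cd(K+1+\varepsilon n)/\delta^2$ values of $j$. ∎

## Appendix E: Proof of Theorem 4

At infinite width, a unit with readout sign $a$ evolves by

$$w\leftarrow\beta w+a\sum_eJ_e\nabla\sigma_e(w)+\xi,\qquad J_e=-\eta\,y_e\ell'(y_ef(e)), \tag{S14}$$

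where $f(x)=(\mathbb E_{a=1}\sigma_x-\mathbb E_{a=-1}\sigma_x)/(2\gamma)$ is the current output. The couplings are deterministic.

**Reduction to the infinite list.** Run (S14) also on the list $\mathbb Z$ without exceptions, using the same initial weights and noise. We claim that after $s$ steps, the two systems have the same weights on all items at distance at least $s$ from the marked items. This is clear for $s=0$.

An item at distance at least $s+1$ is compared only with its two neighbors, which are at distance at least $s$. By induction, the weights on these edges agree in both systems, and hence so do the couplings. The next update of the item therefore agrees as well. It suffices to study the infinite list.

**Symmetry.** By induction on the step $s$, the couplings on the infinite list are $t_sy_e$ for a number $t_s\in(0,\eta)$. Indeed, suppose that this has held so far. Then the two paths are independent, and each evolves by

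$$X_i\leftarrow\beta X_i+J_i\,\sigma'(X_{i-1}+X_i)+J_{i+1}\,\sigma'(X_i+X_{i+1})+\xi_i,$$

with $J_i=\pm t_s$ alternating. The law of $X$ is invariant under reflection in the midpoint of any edge. Changing $a$, or changing the path, shifts the law by one site. Thus all training margins are equal. Since the logistic loss has $\ell'\in(-1,0)$, the induction closes.

As in Appendix B.4, all one-site marginals agree. The output on $(j,j+d)$ therefore vanishes for even $d$. For odd $d$, it equals $(Q^+-Q^-)/(2\gamma)$, where $Q^\pm$ is defined as in Lemma 2 for the process with $\operatorname{sign}J_1=\pm1$. It remains to show that $Q$ has the sign of $J_1\cdots J_d$ when $d<2S$.

**Monotonicity.** Define signs by $\epsilon_0=1$ and $\epsilon_{i-1}\epsilon_i=\operatorname{sign}J_i$. They do not depend on the step. In the coordinates $Y_i=\epsilon_iX_i$, the update of $Y_i$ has derivative $t_s\sigma''>0$ in each neighbor. Its derivative in $Y_i$ is at least $\beta-\eta\sup\sigma''>0$.

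After $S$ steps, $Y_0$ and $Y_d$ are therefore nondecreasing functions of finitely many independent variables, namely the sign-adjusted initial weights and noise terms. Since $d<2S$, some site is within distance $S$ of both $0$ and $d$. Both functions are strictly increasing in the initial weight at that site.

Put $\Phi(y,y'):=\epsilon_d\,\sigma(y+\epsilon_dy')$. Then $\partial_y\partial_{y'}\Phi=\sigma''>0$, and

$$\epsilon_dQ=\mathbb E\Phi(Y_0,Y_d)-\mathbb E\Phi(Y_0,Y_d').$$

Replace the arguments of $Y_d$ by independent copies, one at a time. At a given replacement, condition on everything except the variable $z$ being replaced and its copy $z'$. The two arguments of $\Phi$ become nondecreasing functions $U$ and $V$ of that variable. The mean of $\Phi$ decreases by

$$\mathbb E\big[\Phi(U(z),V(z))-\Phi(U(z),V(z'))\big]=\tfrac12\,\mathbb E\int_{U(z')}^{U(z)}\!\int_{V(z')}^{V(z)}\partial_y\partial_{y'}\Phi\;dy'\,dy\ \ge0.$$

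The inequality is strict for the shared initial weight. Hence $\epsilon_dQ>0$. Since $\epsilon_d=\operatorname{sign}(J_1\cdots J_d)$, this proves the sign law.

**Finite width.** Couple each of the $h$ units to an independent copy of (S14) with the same initial weights and noise. Each weight of a copy is a Gaussian plus a bounded term. With probability at least $1-1/n$, the empirical outputs of the copies are therefore within $\delta=C\sqrt{(\log n)/h}$ of their means, on all pairs and at all steps up to $S$.

Let $\Delta_s$ be the largest difference between a weight and its copy after $s$ steps. The functions $\sigma,\sigma',\ell'$ are Lipschitz, $\sigma'$ and $\ell'$ are bounded, and the degrees are at most three. So the outputs at step $s$ differ by at most $\delta+2\Delta_s/\gamma$, and $\Delta_{s+1}\le C(\Delta_s+\delta)$. Since $\Delta_0=0$, the claim follows. ∎
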